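# A Differential Privacy Mechanism for Littlestone Classes whose Total Payment in Large Crowds Is Governed by the VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing initiator who learns from personal data must compensate her users for their privacy risk. Luo and Jennings (2020) showed that a network effect spreads this cost over the crowd when she publishes an average. We determine, up to one logarithmic factor, how low the total cost can be when she publishes a binary classifier. We measure a user's risk by the total variation distance between the outputs with and without his record. Suppose the class has VC dimension $v$ and finite Littlestone dimension $d$, and the classifier must have expected excess error at most $\alpha$. We design TWIN, an $(\epsilon,\delta)$-differentially private mechanism whose risk, summed over all users, is $O((v/\alpha)\ln(1/\alpha))$ on every database, provided the crowd exceeds a polynomial in $d$, $1/\alpha$, $1/\epsilon$ and $\ln(1/\delta)$. For small $\alpha$, every accurate mechanism has total risk $\Omega(v/\alpha)$ in such a crowd. By contrast, pricing a uniform guarantee of pure differential privacy costs $\Omega(d/\alpha)$, however large the crowd. TWIN pays each user from his own record and the public output. With verifiable records, participation is a dominant strategy for everyone whose sensitivity is below the announced price, even when sensitivities are correlated with data. The mechanism needs a trusted initiator and is not computationally efficient in general.

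## 1. Introduction

Crowdsourcing platforms collect personal records to fit predictive models. A survey service may learn which households exceed an income level, and a rating service may learn who will enjoy a film. Publishing the model creates a risk for each contributor, and a privacy-sensitive user contributes only if he is paid for it.

Luo and Jennings (2020) identified a network effect in this market. Their PINE mechanism publishes a noisy average, and at a fixed noise level each of $n$ participants bears a risk proportional to $1/n$. The total risk that the initiator pays for therefore stays bounded as the crowd grows. This raises a basic question: for a general learning task, how small can the total be made?

The theory of private learning suggests a discouraging answer. Without privacy, the difficulty of learning a class is measured by its VC dimension $v$. With differential privacy, the class must have finite Littlestone dimension $d$ (Alon et al., 2022), and the sample complexity can be superlinear in $d$ even when $v$ is constant (Stemmer & Tsfadia, 2026). An initiator who prices a common guarantee inherits this kind of dependence. She could instead buy a few records outright, but this would expose their owners.

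We show that she can avoid both drawbacks. For classes of finite Littlestone dimension, a sufficiently large crowd lets her give every user differential privacy and still pay only for the VC dimension. The Littlestone dimension affects how many users she needs, and it disappears from what she pays. Here a user's risk is the best advantage with which an observer can tell whether he took part, and accuracy is expected excess error $\alpha$.

Our contributions are as follows. First, we design TWIN, which has total risk $O((v/\alpha)\ln(1/\alpha))$ once the crowd is polynomially large (Theorem 2 and Corollary 1). For finite classes it gives pure differential privacy. Second, we prove that for $\alpha\le 1/40$ and at least $v/\alpha$ users, every accurate mechanism has total risk $\Omega(v/\alpha)$, whether or not it is private (Theorem 3). Third, we turn the upper bound into payments that leak nothing further and make participation dominant for users below the announced price (Theorem 1). Given verifiable records, this addresses two difficulties left open by Luo and Jennings: multiple equilibria, and correlation between sensitivities and data.

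The main idea is to weight each classifier by the inverse of the number of classifiers that the crowd can barely distinguish from it. A user's effect on these weights is bounded by the probability that the published classifier and a random near-copy, its *twin*, disagree on him. Summed over users, these effects form the derivative of a single potential, whose range is controlled by the VC dimension.

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 treat the users and the initiator. Section 6 presents TWIN, Section 7 compares it with benchmarks, and Section 8 concludes. Proofs are in the appendices.

## 2. Related Work

Ghosh and Roth (2015) initiated the study of buying differential privacy, and Ghosh and Ligett (2013) made participation endogenous. Like Luo and Jennings (2020), they consider counts and averages and price a worst-case guarantee. Chen et al. (2016) and Nissim et al. (2014) allow privacy costs to depend on the other users' data. As in Luo and Jennings, we measure cost relative to non-participation and allow highly sensitive users to stay out. The impossibility results of Ghosh and Roth and of Nissim et al. therefore do not apply.

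A second line of work measures privacy individually. Wang (2019) defines per-instance privacy, and Redberg and Wang (2021) show how to publish per-instance losses for objective perturbation. Our payments have the same "billboard" form (Hsu et al., 2016). Our total risk is, up to normalization, the average sensitivity of Varma and Yoshida (2021) in total variation distance.

Private learning of finite classes uses the exponential mechanism (McSherry & Talwar, 2007; Kasiviswanathan et al., 2011). For Littlestone classes, the irreducibility technique of Ghazi et al. (2021), refined by Lyu (2025), gives polynomial sample complexity. Moran and Yan (2026) obtain nearly linear sample complexity by selecting from ranked, data-dependent candidates. Our Proposition 1 is a self-contained construction in this tradition, and we claim no improvement in sample complexity. Under a differential privacy requirement, the only general bound on total risk that we can extract from these works is the private sample complexity itself, obtained by subsampling.

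Closest to our result are semi-private learners (Beimel et al., 2013; Alon et al., 2019) and the stable learners of Dagan and Feldman (2020). They build a cover of the class from about $v/\alpha$ records and select from it. This gives a total risk of the same order as ours, but the published classifier can expose those records. The first two steps of TWIN follow this approach, and the remaining steps remove the exposure. Finally, the total mass of our weights is a weighted form of the *spread* of a metric space (Willerton, 2015).

## 3. A Two-Stage Game for Crowdsourced Classification

There are $N$ potential users. User $j$ holds a point of a domain $X$ and a binary label. He may contribute this record or withhold it, but he cannot alter it.

### 3.1 The Initiator

The initiator is trusted. She has a class $\mathcal H\subseteq\{0,1\}^X$ of VC dimension $v\ge1$. Its Littlestone dimension $d=\operatorname{Ldim}(\mathcal H)\ge v$ is the greatest depth of a complete binary tree, with points at its nodes and labels $0$ and $1$ on the two edges below each node, in which every root-to-leaf path is consistent with a member of $\mathcal H$ (Littlestone, 1988).

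We add to $X$ a blank point $o$ at which all classifiers equal $0$. A database is a list $D=((x_j,y_j))_{j=1}^N$ in which each non-participant has the entry $(o,0)$. We write $D^{-j}$ for $D$ with entry $j$ blanked, and we put

$$\operatorname{err}_D(h)=|\{j:h(x_j)\ne y_j\}|,\qquad \operatorname{dis}_D(h,g)=|\{j:h(x_j)\ne g(x_j)\}|.$$

A mechanism $\mathcal M$ publishes a random output that includes a classifier $h$, not necessarily in $\mathcal H$.

**Definition 1.** *$\mathcal M$ is $\alpha$-accurate if $\mathbb E\operatorname{err}_D(h)\le\min_{g\in\mathcal H}\operatorname{err}_D(g)+\alpha N$ for every $D$. It is $(\epsilon,\delta)$-differentially private if, for every $D$, $j$ and event $E$,*

$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D^{-j})\in E]+\delta,$$

*and the same holds with $D$ and $D^{-j}$ exchanged. The guarantee is pure if $\delta=0$.*

### 3.2 The Users

**Definition 2.** *The risk of user $j$ is the total variation distance*

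$$\rho_j(D)=\operatorname{TV}\big(\mathcal M(D),\mathcal M(D^{-j})\big).$$

*The total risk is $\sum_j\rho_j(D)$.*

The risk is the best advantage in detecting user $j$'s participation for an observer who knows all the other records. It is also the most that participation can change the expectation of any $[0,1]$-valued function of the output. Under PINE's Laplace noise of scale $1/\epsilon$, a shift of $1/n$ in the average gives risk $1-e^{-\epsilon/(2n)}\approx\epsilon/(2n)$. Our measure thus matches that of Luo and Jennings on their mechanism, up to a constant.

Under pure privacy with $\epsilon\le1$, the risk also controls the ex-post loss of Redberg and Wang (2021), which is the absolute log-likelihood ratio of the realized output. Its expectation is at most $2e\rho_j(D)$, because $|\ln u|\le e|u-1|$ for $u\ge1/e$.

User $j$ has a sensitivity $\theta_j\ge0$, which may depend on the records in any way. If he participates, his payoff is his expected payment minus $\theta_j\rho_j(D)$. Otherwise it is zero.

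### 3.3 The Two-Stage Game

In Stage I the initiator announces $\mathcal M$, a price $p>0$ and a *tariff* $\tau$. In Stage II the users simultaneously decide whether to participate. Participant $j$ then receives $p\,\tau(x_j,Y)$, where $Y$ is the published output. Since this depends only on his own point and on $Y$, it tells him nothing further about anyone else.

**Definition 3.** *A tariff covers the risk if $\mathbb E\,\tau(x_j,\mathcal M(D))\ge\rho_j(D)$ for every $D$ and every participant $j$. Its total on $D$ is the sum of these expectations over the participants.*

## 4. The Users' Best Strategies

Under a flat payment, a user must forecast the turnout, and different forecasts can sustain different equilibria. A covering tariff makes the forecast unnecessary.

**Theorem 1.** *Let $\mathcal M$ be $\alpha$-accurate, with a positive tariff that covers the risk and has total at most $\bar B$ on every database. Then participation is strictly dominant for each user with $\theta_j<p$. If at most $\alpha N$ users have $\theta_j\ge p$, then in every Nash equilibrium:*

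*(a) the expected excess error on the records of all $N$ users is at most $2\alpha N$;*

*(b) the expected total payment is at most $p\bar B$.*

Conversely, any payment scheme that gives participants of sensitivity $p$ a non-negative payoff on every database must pay at least $p$ times the total risk. The initiator's problem is therefore to minimize total risk and to cover it with a tariff.

## 5. Minimizing the Initiator's Payment

Our main result has a parameter $\Lambda$, which measures how large the crowd is relative to the minimum that TWIN needs.

**Theorem 2.** *There are absolute constants $C_0$ and $C$ with the following property. Let $\alpha\in(0,1/2]$, $\epsilon\in(0,1]$, $\Lambda\ge2$ and $N\ge2$. Suppose that either*

*(a) $\mathcal H$ is finite, $\delta=0$ and $R=\log_2|\mathcal H|$; or*

*(b) $d$ is finite, $\delta\in(0,1)$ and $R=C_0\,d\,\big(d\ln(dN)+\ln(1/\delta)\big)$.*

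*Put*

$$B=\frac v\alpha\left(\ln\frac1\alpha+\frac{\ln R}{\ln\Lambda}\right).\tag{1}$$

*If*

$$N\ge\frac{C\Lambda}{\epsilon}\left(\frac R\alpha+B\right),\tag{2}$$

*then TWIN is $\alpha$-accurate and $(\epsilon,\delta)$-differentially private. Its tariff is positive, covers the risk, and has total at most $CB$ on every database. In case (a), the published classifier belongs to $\mathcal H$.*

At $\Lambda=2$ the total is $O((v/\alpha)\ln(R/\alpha))$, which is already only logarithmic in $R$. For any $\eta>0$, taking $\Lambda=2R^\eta$ gives

$$B\le\frac v\alpha\left(\ln\frac1\alpha+\frac1\eta\right).$$

Enlarging the crowd by a small power of $R$ therefore removes $R$ from the payment. The next theorem shows that little further saving is possible.

**Theorem 3.** *Let $\alpha\le1/40$ and $N\ge v/\alpha$. Every $\alpha$-accurate mechanism, private or not, has total risk at least $v/(240\alpha)$ on some database.*

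**Corollary 1.** *There is an absolute constant $C'$ such that, in either case of Theorem 2, the following holds whenever $\alpha\le1/40$ and $N\ge C'R^2\ln(1/\alpha)/(\alpha\epsilon)$. Among $\alpha$-accurate, $(\epsilon,\delta)$-differentially private mechanisms, the least worst-case total risk lies between*

$$\frac{v}{240\,\alpha}\qquad\text{and}\qquad C'\,\frac v\alpha\ln\frac1\alpha .$$

This follows from Theorems 2 and 3 with $\Lambda=2R$, since $v\le R$. In case (b), the condition holds for all $N$ above a polynomial in $d$, $1/\alpha$, $1/\epsilon$ and $\ln(1/\delta)$. Finite Littlestone dimension is necessary for private PAC learning (Alon et al., 2022), so the corollary covers every privately learnable class.

## 6. The TWIN Mechanism

TWIN uses the parameters

$$a=\frac\alpha{32},\quad t_0=\frac{2R}{aN},\quad t_1=\Lambda t_0,\quad \kappa=\frac\delta{9N},\quad k=\lceil C_1B\rceil,\quad\gamma=\frac{4v\ln(ek/v)}{\alpha N},$$

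where the absolute constant $C_1$ is fixed in Appendix E. We also write $A=(200\,t_1N)^v$.

### 6.1 The Candidates

TWIN first restricts attention to a finite set of weighted candidates. A *cell* of $D$ is a maximal set of classifiers that agree on all the points of $D$.

**Proposition 1.** *In either case of Theorem 2, there are a class $\widehat{\mathcal H}\supseteq\mathcal H$ of VC dimension $v$, weights $w:\widehat{\mathcal H}\to(0,\infty)$ and finite sets $\mathcal C(D)\subseteq\widehat{\mathcal H}$ such that, for all $D$ and $j$:*

*(a) every cell of $D$ that meets $\mathcal H$ also meets $\mathcal C(D)$;*

*(b) $w(\mathcal C(D))\le e^Rw(f)$ for every $f\in\mathcal C(D)$;*

*(c) $\mathcal C(D^{-j})\subseteq\mathcal C(D)$, and every cell $G$ of $D^{-j}$ satisfies*

$$w(G\cap\mathcal C(D))\le(1+\kappa)\,w(G\cap\mathcal C(D^{-j})).$$

For a finite class, we take $\mathcal C(D)=\widehat{\mathcal H}=\mathcal H$ and $w\equiv1$. A reader interested only in that case can skip Appendix B.

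### 6.2 The Balanced Weights

Some regions of $\mathcal C(D)$ may carry exponentially more weight than others. The exponential mechanism overcomes this imbalance by reacting strongly to every record. TWIN instead cancels it. For $t>0$ and $h,g\in\mathcal C(D)$, define

$$Z_t(h)=\sum_{g\in\mathcal C(D)}w(g)e^{-t\operatorname{dis}_D(h,g)},\qquad m_t(h)=\frac{w(h)}{Z_t(h)},\qquad Q_t(g\mid h)=\frac{w(g)e^{-t\operatorname{dis}_D(h,g)}}{Z_t(h)}.$$

Here $m_t$ is the balanced weight and $Q_t(\cdot\mid h)$ is the law of the twin of $h$.

**Proposition 2.** *Let $t\in[t_0,t_1]$.*

*(a) The total mass satisfies $1\le m_t(\mathcal C(D))\le A$.*

*(b) For every $f\in\mathcal C(D)$, the set $\{h:\operatorname{dis}_D(h,f)\le aN\}$ has $m_t$-mass at least $1/2$.*

*(c) Fix a positive function $F$ and put $W(t)=\sum_hF(h)m_t(h)$. Draw $\ln t$ uniformly from $[\ln t_0,\ln t_1]$, then $h$ with probability $F(h)m_t(h)/W(t)$, then $h'$ from $Q_t(\cdot\mid h)$. Then*

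$$\mathbb E\big[t\operatorname{dis}_D(h,h')\big]=\frac{\ln W(t_1)-\ln W(t_0)}{\ln\Lambda}.\tag{3}$$

Parts (a) and (b) say that the balanced weights behave like a cover with $A$ elements. Part (c) is the source of the network effect. Its left side will bound, up to a constant, the sum of all users' effects on these weights.

### 6.3 The Algorithm

---

**Algorithm 1** TWIN

**Input:** a database $D$ and the parameters above.

1. Draw $k$ indices independently and uniformly from $\{1,\dots,N\}$. Let $S=(s_1,\dots,s_k)$ be the corresponding points of $D$.
2. For each labelling $c$ of $S$ realized by $\mathcal H$, let $e_D(c)$ be the least value of $\operatorname{err}_D(g)$ over the $g\in\mathcal H$ that realize it. Draw $c$ with probability proportional to $e^{-\gamma e_D(c)}$.
3. Set $F(h)=\Lambda^{-|\{i\,:\,h(s_i)\ne c_i\}|/2}$.
4. Independently, draw $\ln t$ uniformly from $[\ln t_0,\ln t_1]$.
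5. Draw $h\in\mathcal C(D)$ with probability proportional to $F(h)m_t(h)$. Draw its twin $h'$ from $Q_t(\cdot\mid h)$.
6. Publish $Y=(t,h,h')$, with $h$ as the classifier. The tariff is

$$\tau(x,Y)=\frac kN+\gamma+3\kappa+6t\cdot\mathbf 1[h(x)\ne h'(x)].\tag{4}$$

---

Steps 1 and 2 choose a good region of the class, and they are never published. Step 3 turns the region into a soft preference, so that each sampled point has only a bounded effect. Each participant receives a flat fee, plus a bonus if the twins disagree on his point.

**Proposition 3.** *If $t_1\le1$, the tariff (4) covers the risk. If also*

$$3t_1+\gamma+\frac{4\Lambda k}{N}\le\epsilon\le1,\tag{5}$$

*then TWIN is $(\epsilon,\delta)$-differentially private.*

## 7. Comparison with Benchmarks

The direct analogue of PINE announces one pure guarantee $\epsilon$ and pays each participant $p\epsilon$. With full participation it costs $p\epsilon N$. The following packing bound, essentially due to Feldman and Xiao (2015), shows that a larger crowd cannot bring this down to the VC dimension.

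**Proposition 4.** *Let $d\ge5$, $\alpha\le1/40$ and $N\ge d/\alpha$. Every $\alpha$-accurate, $(\epsilon,0)$-differentially private mechanism has $\epsilon N\ge d/(272\alpha)$.*

The table compares the approaches for small $\alpha$ and large crowds.

| Approach | Differentially private | Total payment divided by $p$ |
|---|---|---|
| Pricing a uniform pure guarantee | yes | $\Omega(d/\alpha)$ |
| Treating a random subsample as public | not in general | $O((v/\alpha)\ln(1/\alpha))$ |
| TWIN | yes | $O((v/\alpha)\ln(1/\alpha))$ |
| Any scheme that compensates the risk | not required | $\Omega(v/\alpha)$ |

For example, thresholds on $2^d-1$ ordered points have VC dimension $1$ and Littlestone dimension $d$. In a crowd polynomial in $d$, $1/\alpha$ and $1/\epsilon$, TWIN gives pure privacy at a total payment independent of $d$. Uniform pricing pays at least linearly in $d$.

## 8. Conclusions

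For binary classes of finite Littlestone dimension, and in polynomially large crowds, the least total risk of differentially private learning is $v/\alpha$ up to a factor $O(\ln(1/\alpha))$. This risk can be paid through a public tariff, without knowing how sensitivities relate to data.

Several questions remain. We have not closed the factor $\ln(1/\alpha)$. Our crowd size is at least quadratic in $d$, whereas a nearly linear number of records suffices for privacy alone. TWIN is not efficient in general, and it relies on a trusted initiator and verifiable records. Finally, it bounds the sum of the risks, so a few users may bear much more than the average, within the limit set by $(\epsilon,\delta)$. We do not know whether a flat payment can achieve the same total in a crowd of polynomial size.

## Appendix A. Proof of Theorem 1

Fix the other users' decisions, and let $D$ be the database when $j$ joins. Since the tariff covers the risk, his payoff is at least $(p-\theta_j)\,\mathbb E\,\tau(x_j,\mathcal M(D))$. This is positive when $\theta_j<p$, so all such users participate in every equilibrium.

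Let $D^*$ contain all $N$ records. An equilibrium database $D$ omits at most $\alpha N$ of them, so every classifier $g$ satisfies

$$\operatorname{err}_D(g)\le\operatorname{err}_{D^*}(g)\le\operatorname{err}_D(g)+\alpha N.$$

Together with $\alpha$-accuracy, this gives (a). Part (b) holds on every database. ∎

## Appendix B. Proof of Proposition 1

The finite case is immediate, so suppose we are in case (b) of Theorem 2.

For a finite set $U$ of labelled points, let $\mathcal H_U$ be the set of members of $\mathcal H$ consistent with $U$. Put $\operatorname{Ldim}(\emptyset)=-1$. When $\mathcal H_U\ne\emptyset$, let $s_U(x)$ be a label $y$ that maximizes $\operatorname{Ldim}(\mathcal H_{U\cup\{(x,y)\}})$. The function $s_U$ agrees with $U$. At any point $x$, the two labels cannot both preserve the dimension, since we could then build a deeper tree. Hence

$$y\ne s_U(x)\ \Longrightarrow\ \operatorname{Ldim}(\mathcal H_{U\cup\{(x,y)\}})<\operatorname{Ldim}(\mathcal H_U).\tag{6}$$

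**Ranks.** For $0\le\ell\le d$, let $b_\ell=(d-\ell+1)(N+d+1)$. Write $\sigma|_P$ for the set $P$ labelled by a function $\sigma:X\to\{0,1\}$. Say that $\sigma$ *has level* $\ell$ if $\operatorname{Ldim}(\mathcal H_{\sigma|_P})\ge\ell$ for every $P\subseteq X$ with $|P|\le b_\ell$. Let $\widehat{\mathcal H}$ consist of the functions that have some level, and let the *rank* of such a function be its largest level.

Every member of $\mathcal H$ has level $0$. Every member of $\widehat{\mathcal H}$ agrees with some member of $\mathcal H$ on any $v+1\le b_d$ points. Thus $\widehat{\mathcal H}$ has VC dimension $v$, and its members vanish at $o$.

Let $\mathcal C(D)$ consist of the members of $\widehat{\mathcal H}$ that have the largest rank in their cell of $D$. This gives (a).

**Counting.** We claim that each cell contains at most $K=(b_0+1)^d$ members of $\mathcal C(D)$.

Let the cell be given by the labelled set $T$, with $|T|\le N$, and let $\ell$ be its largest rank. Call $U$ *admissible* if $U\supseteq T$ and $|U|+\operatorname{Ldim}(\mathcal H_U)\le b_\ell-1$. The set $T$ is admissible. Let $\Gamma(U)$ be the set of functions of rank $\ell$ consistent with $U$. We show by induction on $i=\operatorname{Ldim}(\mathcal H_U)$ that every admissible $U$ satisfies $|\Gamma(U)|\le(b_0+1)^{\max(i,0)}$.

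1. If $i<\ell$, then $\Gamma(U)$ is empty. Indeed $|U|\le b_\ell$, so a function of level $\ell$ consistent with $U$ would force $i\ge\ell$.

2. If $i=\ell$, then $|U|+1\le b_\ell$. For $\sigma\in\Gamma(U)$ and any $x$, adding $(x,\sigma(x))$ to $U$ therefore leaves the dimension at least $\ell$. By (6), $\sigma=s_U$. So $|\Gamma(U)|\le1$.

3. If $i>\ell$, then $s_U$ lies in the cell and so does not have level $i$. Choose $P$ with $|P|\le b_i$ and $\operatorname{Ldim}(\mathcal H_{s_U|_P})<i$. Each $\sigma\in\Gamma(U)$ is consistent either with $T\cup s_U|_P$ or with $U\cup\{(x,1-s_U(x))\}$ for some $x\in P$. There are at most $b_0+1$ such sets, and each has dimension less than $i$. The first is admissible because $N+b_i+d\le N+b_{\ell+1}+d=b_\ell-1$. The others are admissible because their size rises by at most one and, by (6), their dimension falls. The induction hypothesis completes this case.

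Taking $U=T$ proves the claim.

**Weights.** Put $\omega=2K/\kappa$ and $w(\sigma)=\omega^{\operatorname{rank}(\sigma)}$. By Sauer's lemma (Sauer, 1972), at most $(N+1)^v$ cells meet $\widehat{\mathcal H}$. Hence, for $f\in\mathcal C(D)$,

$$\ln\frac{w(\mathcal C(D))}{w(f)}\le\ln K+v\ln(N+1)+d\ln\omega=O\big(d^2\ln(dN)+d\ln(1/\delta)\big).$$

This gives (b) for a suitable $C_0$, which we take large enough that $R\ge d$.

A cell $G$ of $D^{-j}$ is a union of at most two cells of $D$. A function of largest rank in $G$ also has largest rank in its cell of $D$, so $\mathcal C(D^{-j})\subseteq\mathcal C(D)$. Let $\ell$ be the largest rank in $G$. The at most $2K$ additional candidates in $G$ have rank at most $\ell-1$. Their total weight is at most

$$2K\omega^{\ell-1}=\kappa\omega^\ell\le\kappa\,w(G\cap\mathcal C(D^{-j})),$$

which gives (c). ∎

## Appendix C. Proof of Proposition 2

Fix $f\in\mathcal C(D)$. The triangle inequality gives $Z_t(h)\le e^{t\operatorname{dis}_D(h,f)}Z_t(f)$, and therefore

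$$m_t(h)\ge Q_t(h\mid f)\quad\text{for every }h\in\mathcal C(D).\tag{7}$$

Summing over $h$ gives the lower bound in (a).

Since $Z_t(f)\ge w(f)$, Proposition 1(b) shows that $Q_t(\cdot\mid f)$ puts mass at most $e^{R-taN}\le e^{-R}<1/2$ at distance more than $aN$ from $f$. With (7), this proves (b).

For the upper bound in (a), we use the packing theorem of Haussler (1995). It states that, in a class of VC dimension $v$ on a finite probability space, a subfamily whose members pairwise disagree with probability at least $\zeta\in(0,1]$ has size at most $e(v+1)(2e/\zeta)^v$.

Apply this with $\zeta=1/(2tN)$ and the uniform distribution on the entries of $D$. A maximal such subfamily yields a partition of $\mathcal C(D)$ into at most $e(v+1)(4etN)^v$ parts, each of $\operatorname{dis}_D$-diameter at most $1/t$. For $h$ in a part $G$ we have $Z_t(h)\ge w(G)/e$, so $m_t(G)\le e$. Thus

$$m_t(\mathcal C(D))\le e^2(v+1)(4etN)^v\le(8e^3t_1N)^v\le A.$$

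For (c), differentiation gives

$$\frac{\partial m_t(h)}{\partial t}=m_t(h)\sum_gQ_t(g\mid h)\operatorname{dis}_D(h,g).$$

Hence $\mathbb E[t\operatorname{dis}_D(h,h')\mid t]=tW'(t)/W(t)$, which is the derivative of $\ln W$ with respect to $\ln t$. Averaging over an interval of length $\ln\Lambda$ gives (3). ∎

## Appendix D. Proof of Proposition 3

TWIN uses the database in four places: the distances, the scores $e_D$, the sample and the candidate set. We replace $D$ by $D^{-j}$ in these places, one at a time and in this order. This gives output laws $P_0=\mathcal M(D),P_1,P_2,P_3$ and $P_4=\mathcal M(D^{-j})$. The law of $t$ is the same throughout.

Given $t$ and $F$, the pair $(h,h')$ has probability proportional to

$$u(h,h')=F(h)\,\frac{w(h)w(h')e^{-t\operatorname{dis}(h,h')}}{Z_t(h)^2},$$

and these weights sum to $W(t)$. We use the fact that two non-negative weight vectors $u,u'$ define distributions at total variation distance at most $\|u-u'\|_1/\|u\|_1$.

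**1. The distances.** Condition on $t$, $S$ and $c$. Let $I=\mathbf 1[h(x_j)\ne h'(x_j)]$, and let $q(h)$ be the probability that $I=1$ when $h'$ is drawn from $Q_t(\cdot\mid h)$. Blanking entry $j$ lowers $\operatorname{dis}(h,h')$ by $I$ and multiplies $Z_t(h)$ by $1+(e^t-1)q(h)$. The new weights $u'$ therefore satisfy

$$\frac{u'}{u}=\frac{e^{tI}}{\big(1+(e^t-1)q(h)\big)^2}\in[e^{-2t},e^t].$$

After normalization, the two laws are within a factor $e^{3t}$ of each other. Moreover,

$$|u'/u-1|\le(e^t-1)\big(I+2q(h)\big).$$

Under the original law, $q(h)$ and $I$ have the same mean. Also $e^t-1\le2t$ for $t\le1$. Averaging over $t$, $S$ and $c$, we find that $P_0$ and $P_1$ are within a factor $e^{3t_1}$, and

$$\operatorname{TV}(P_0,P_1)\le\mathbb E_{P_0}[6tI].$$

**2. The scores.** Each score falls by at most one, so each weight in Step 2 is multiplied by a number in $[1,e^\gamma]$. Thus $P_1$ and $P_2$ are within a factor $e^\gamma$, and $\operatorname{TV}(P_1,P_2)\le1-e^{-\gamma}\le\gamma$.

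**3. The sample.** Using the same indices in both samples shows that $\operatorname{TV}(P_2,P_3)\le k/N$.

For the multiplicative bound, fix the scores, distances and candidates. Compare an arbitrary sample $S$ with the sample $S^-$ obtained by deleting one position. A labelling of $S^-$ has one or two extensions to $S$, and its weight in Step 2 is the largest of their weights. Their sum is between one and two times this weight. So the law of $c$ restricted to $S^-$ is within a factor $2$ of the law of the labelling drawn from $S^-$.

Given the labelling, deleting the position multiplies $F$ by a function with values in $[1,\sqrt\Lambda]$. This changes the law of $(h,h')$ by a factor at most $\sqrt\Lambda$. The output laws for $S$ and $S^-$ are thus within a factor $2\sqrt\Lambda$. Consequently, the output laws for any two samples that differ in one position are within a factor $4\Lambda$.

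Now switch the $k$ draws from $D$ to $D^{-j}$ one at a time. Each switch alters a component of weight $1/N$ in a mixture whose components are all within a factor $4\Lambda$ of one another. It therefore changes the output law by a factor at most $1+4\Lambda/N$. Hence $P_2$ and $P_3$ are within a factor $e^{4\Lambda k/N}$.

**4. The candidates.** Condition on $t$, $S$ and $c$. At this stage both $F$ and the distances depend only on cells of $D^{-j}$. By Proposition 1(c), enlarging $\mathcal C(D^{-j})$ to $\mathcal C(D)$ multiplies the weight of each cell by a number in $[1,1+\kappa]$. The same is then true of each $Z_t(h)$.

So $W(t)$ grows by a factor at most $1+\kappa$. On pairs from $\mathcal C(D^{-j})$, the weight $u$ shrinks by a factor at most $(1+\kappa)^2$. It follows that $P_3\ge(1+\kappa)^{-3}P_4$, and hence $\operatorname{TV}(P_3,P_4)\le3\kappa$.

Adding the four distances gives $\rho_j(D)\le\mathbb E\,\tau(x_j,\mathcal M(D))$. Under (5), $P_0$ and $P_3$ are within a factor $e^\epsilon$. The last change contributes an additive error of at most $3e^\epsilon\kappa\le\delta$ in either direction. This proves differential privacy. ∎

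## Appendix E. Proof of Theorem 2

We use the relative approximation theorem (Li et al., 2001; Har-Peled & Sharir, 2011). It gives an absolute constant $c_0$ with the following property. Let a family of subsets of a finite probability space $(\Omega,P)$ have VC dimension at most $V$, and let $a,q\in(0,1/2]$. If

$$k\ge\frac{c_0}{a}\left(V\ln\frac1a+\ln\frac1q\right),$$

then, with probability at least $1-q$, the empirical measure $\widehat P$ of $k$ independent samples satisfies

$$|\widehat P(E)-P(E)|\le\tfrac12\max\{P(E),a\}\quad\text{for every }E\text{ in the family}.\tag{8}$$

We apply this to the sets $\{j:f(x_j)\ne g(x_j)\}$ with $f,g\in\widehat{\mathcal H}$, under the uniform distribution on indices. By Sauer's lemma, these sets realize at most $(10e)^{2v}<2^{10v}$ patterns on any $10v$ indices. We may therefore take $V=10v$, and we take $q=\alpha/4$.

**Choice of constants.** Since $A=(12800\,\Lambda R/\alpha)^v$, we have

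$$\frac{\ln(8A/\alpha)}{\ln\Lambda}\le v\left(1+\frac{\ln R+2\ln(1/\alpha)+12}{\ln\Lambda}\right)=O(\alpha B).$$

Here we used $\Lambda\ge2$ and $\alpha\le1/2$. So we can fix an absolute $C_1$ such that $k\ge v$, the sample size condition for (8) holds, and

$$\Lambda^{ak}\ge8A/\alpha.\tag{9}$$

Write $J=\alpha B/v$, so that $J\ge\ln(1/\alpha)\ge\ln2$. Then $k/v=O(J/\alpha)$, which gives $\ln(ek/v)=O(J)$ and $\gamma N=O(B)$.

**Privacy and coverage.** We have

$$N\left(3t_1+\gamma+\frac{4\Lambda k}{N}\right)=\frac{192\,\Lambda R}{\alpha}+O(\Lambda B).$$

For a large enough $C$, condition (2) therefore implies (5), and in particular $t_1\le1$. Proposition 3 applies. The tariff is clearly positive.

**Accuracy.** By Sauer's lemma, Step 2 chooses among at most $(ek/v)^v$ labellings. Their least score is $\min_{g\in\mathcal H}\operatorname{err}_D(g)$. The distribution in Step 2 minimizes the expected score minus $1/\gamma$ times the entropy. Hence

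$$\mathbb E\,e_D(c)\le\min_{g\in\mathcal H}\operatorname{err}_D(g)+\frac{v\ln(ek/v)}\gamma=\min_{g\in\mathcal H}\operatorname{err}_D(g)+\frac{\alpha N}4.$$

By Proposition 1(a), some $f\in\mathcal C(D)$ labels $S$ by $c$ and has $\operatorname{err}_D(f)=e_D(c)$. Suppose that $S$ satisfies (8), which holds for all pairs of classifiers at once.

- If $\operatorname{dis}_D(h,f)\le aN$, then $h$ differs from $c$ in at most $2ak$ positions, so $F(h)\ge\Lambda^{-ak}$.
- If $\operatorname{dis}_D(h,f)\ge8aN$, then $h$ differs from $c$ in at least $4ak$ positions, so $F(h)\le\Lambda^{-2ak}$.

By Proposition 2(a), Proposition 2(b) and (9), Step 5 draws a classifier of the second kind with probability at most

$$\frac{A\Lambda^{-2ak}}{\Lambda^{-ak}/2}=2A\Lambda^{-ak}\le\frac\alpha4.$$

Condition (8) fails with probability at most $\alpha/4$. So, except with probability $\alpha/2$, we have $\operatorname{err}_D(h)\le e_D(c)+8aN=e_D(c)+\alpha N/4$. Since the error never exceeds $N$, the expected excess error is at most $\alpha N/4+\alpha N/4+\alpha N/2=\alpha N$.

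**The total of the tariff.** Condition on $S$ and $c$, which are independent of $t$. Since $\Lambda^{-k/2}\le F\le1$, Proposition 2(a) gives $W(t_1)\le A$ and $W(t_0)\ge\Lambda^{-k/2}$. By (3) and (9),

$$\mathbb E[t\operatorname{dis}_D(h,h')]\le\frac{\ln A}{\ln\Lambda}+\frac k2\le ak+\frac k2\le k.$$

Summing (4) over the participants gives a total of at most

$$k+\gamma N+3\kappa N+6k=O(B).$$

Finally, in case (a) we have $\mathcal C(D)=\mathcal H$, so $h\in\mathcal H$. ∎

## Appendix F. Proof of Theorem 3

Permuting the entries at random before running the mechanism preserves accuracy. By convexity of total variation, it does not increase the worst-case total risk. We may therefore assume that the mechanism is symmetric.

Let $\xi_1,\dots,\xi_v$ be shattered by $\mathcal H$. Put $n=\lfloor N/(2v)\rfloor$ and $b=\lceil4\alpha N/v\rceil$. Our assumptions give

$$n\ge\frac N{4v},\qquad b\le\frac{5\alpha N}v\le\frac n2.$$

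For $z\in\{-b,\dots,b\}^v$, let $D_z$ contain $n+z_s$ copies of $(\xi_s,1)$ and $n-z_s$ copies of $(\xi_s,0)$ for each $s$, with all other entries blank. Draw $z$ uniformly, and define

$$\phi_s(i)=\Pr[h(\xi_s)=1\mid z_s=i],\qquad V_s=\sum_{i=-b}^{b-1}|\phi_s(i+1)-\phi_s(i)|.$$

Because the points are shattered, the excess error is a sum over $s$, and predicting the minority label at $\xi_s$ contributes $2|z_s|$. For $i>0$, the probabilities of this mistake at $z_s=i$ and at $z_s=-i$ add up to $1-\phi_s(i)+\phi_s(-i)\ge1-V_s$. So the expected contribution of $\xi_s$ is at least

$$\frac1{2b+1}\sum_{i=1}^b2i\,\max\{1-V_s,0\}\ge\frac b2(1-V_s).$$

Accuracy now gives $\sum_sV_s\ge v-2\alpha N/b\ge v/2$.

Let $r_{s,y}(z)$ be the risk of a user with record $(\xi_s,y)$ in $D_z$. Let $z'$ be $z$ with $z_s$ increased by one. Blanking one $(\xi_s,0)$ in $D_z$ and one $(\xi_s,1)$ in $D_{z'}$ yields the same database up to order. The outputs on $D_z$ and $D_{z'}$ are thus within distance $r_{s,0}(z)+r_{s,1}(z')$. Summing over $z_s$ and averaging over the other coordinates gives

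$$V_s\le(2b+1)\,\mathbb E\big[r_{s,0}(z)+r_{s,1}(z)\big].$$

Each of the $2v$ records is held by at least $n/2\ge N/(8v)$ users. The expected total risk is therefore at least

$$\frac N{8v}\cdot\frac{v/2}{3b}=\frac N{48b}\ge\frac v{240\alpha}.$$

Some $D_z$ attains this bound. ∎

## Appendix G. Proof of Proposition 4

Take a tree of depth $d$ witnessing the Littlestone dimension, and put $r=\lceil16\alpha N/d\rceil$. Then $rd\le17\alpha N\le N$. For each root-to-leaf path, form a database with $r$ copies of each of its $d$ labelled points, and all other entries blank.

Some member of $\mathcal H$ makes no error on this database. By accuracy and Markov's inequality, the output errs on at most $d/4$ points of the path with probability at least $3/4$. Blanking the $rd$ entries one at a time shows that the same event has probability at least $\frac34e^{-\epsilon rd}$ on the empty database.

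On a uniformly random path, the number of errors of any fixed classifier is binomial with parameters $d$ and $1/2$. By Hoeffding's inequality, it is at most $d/4$ with probability at most $e^{-d/8}$. Averaging over paths gives $\frac34e^{-\epsilon rd}\le e^{-d/8}$. For $d\ge5$,

$$17\alpha\epsilon N\ge\epsilon rd\ge\frac d8-\ln\frac43\ge\frac d{16},$$

which is the claim. ∎
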